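# KEEPING PACE IN PRIVATE: LOGARITHMIC DRIFT FOR STREAMING HEADING RELEASE UNDER PURE DP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming heading mechanism publishes one private unit vector per time step, and the receiver adds these vectors to recover a path. Direction-Aware Differential Privacy reports a position drift of order $\sqrt T$ after $T$ steps, and argues that independent directional noise cannot do better. We show that the best possible drift is logarithmic. For inputs of speed at most one in $\mathbb R^d$, we construct a causal $\varepsilon$-DP mechanism that outputs unit headings. Its expected maximum drift is $O(d\log T/\varepsilon)$ when adjacent trajectories differ by at most $\delta\le1$ in one waypoint, and $O(d\log^2T/\varepsilon)$ when they differ arbitrarily in one step. Both rates are optimal under pure DP for fixed $d\ge2$ and $\varepsilon,\delta\in[T^{-1/10},1]$. A second construction handles any compact set of admissible steps in the unit ball. It outputs only admissible steps, and its expected drift on admissible inputs is $O(d^5\log^5T/\varepsilon)$.

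## 1 INTRODUCTION

In a leader–follower formation, a follower steers by the headings that the leader publishes. The streaming mechanism SDDP of Anonymous (2027) protects the leader by adding independent von Mises–Fisher (vMF) noise to each heading. That paper states an $O(\sqrt T)$ bound on the position drift (its Theorem 4). It also argues that the heading part of this drift is unavoidable for independent maximum-entropy noise (its Proposition 13).

If the published path may move at any speed, drift is easy to remove by adding noise to each waypoint. The difficulty is that a sum of unit headings moves no faster than the leader. An angular error $\varphi$ loses about $\varphi^2/2$ of forward progress, whatever its sign, and there is no spare speed with which to recover it. For this reason SDDP in fact drifts linearly (Remark 5). This leaves a basic question:

> *How closely can a private path follow a vehicle when it must obey the vehicle's own motion constraints?*

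We make three contributions.

1. **Logarithmic drift with unit headings.** For inputs of speed at most one, any private causal position estimate with error $E$ can be converted into a private stream of unit headings with drift $2E+O(d\log T/\varepsilon)$, at additional privacy cost $\varepsilon$ (Theorem 1). Under SDDP's waypoint adjacency with $\delta\le1$, this gives drift $O(d\log T/\varepsilon)$ (Corollary 2).
2. **A matching lower bound.** For $d\ge2$ and $\varepsilon,\delta\in[T^{-1/10},1]$, every causal, speed-limited $\varepsilon$-DP release has drift $\Omega(\log T/\varepsilon)$ (Theorem 3). This holds even for values of $\delta$ at which an unconstrained release has vanishing error.
3. **Arbitrary step constraints.** For every compact set of admissible steps in the unit ball, drift $O(d^5\log^5T/\varepsilon)$ is attainable on admissible inputs (Theorem 4). Examples include a bounded climb angle, a minimum airspeed, and a finite menu of maneuvers.

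The results are asymptotic. Our absolute constants are large and have not been optimized.

## 2 RELATED WORK

**Directional and trajectory DP.** Weggenmann & Kerschbaum (2021) introduced the vMF mechanism, and Anonymous (2027) applies it to successive headings. Benvenuti & Hale (2026) release feasible trajectories of a finite ergodic Markov chain online. We know of no earlier polylogarithmic drift bound for a private stream of unit headings in dimension $d\ge2$.

**Continual release.** The binary tree mechanism releases prefix sums with maximum error $O(\log^2T/\varepsilon)$ (Dwork et al., 2010; Chan et al., 2011). Bairaktari et al. (2026) and Harrison & Leeman (2026) proved this optimal under pure DP. Chan et al. also make the increments of a counter lie in $\{0,1\}$, which is the one-dimensional case of our problem. He et al. (2024) maintain private synthetic data online in Wasserstein distance, without requiring each release to extend the previous one.

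**Pursuit with noisy observations.** A pursuer who sees an equally fast evader with bounded adversarial error falls behind by $\Theta(T^{1/3})$ (Rote, 2003). Klein & Suri (2013) treat relative errors. A private mechanism can avoid such polynomial losses because it chooses the size and shape of its own noise.

**Borrowed tools.** We segment streams with the sparse vector technique, as in Dwork et al. (2015), and use the norm-based noise of Hardt & Talwar (2010). Theorem 4 adapts ideas from outlier removal (Dunagan & Vempala, 2004) and private preconditioning (Kamath et al., 2019). Its noise process is related to the self-balancing walk (Alweiss et al., 2021) and to multi-rate noise generation (Dvijotham et al., 2024). Laplace smoothing of the input as a route to pure DP also appears in Zou (2026).

## 3 PRELIMINARIES

### 3.1 Differential privacy

A trajectory is a sequence $p_1,\dots,p_T\in\mathbb R^d$ with public start $p_0=0$ and steps $h_t=p_t-p_{t-1}$. A mechanism is $\varepsilon$-DP if the probability of every output event changes by a factor of at most $e^\varepsilon$ between adjacent trajectories. We consider two adjacencies.

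- **Waypoint adjacency**, as in SDDP: one $p_t$ moves by at most $\delta\le1$.
- **Step adjacency:** one $h_t$ is replaced arbitrarily, which translates the rest of the path.

Privacy is required for all adjacent pairs, whatever their speed. Accuracy is required only for inputs that obey the motion constraint. Since $\varepsilon$-DP implies $(\alpha,\varepsilon)$-Rényi DP for every $\alpha$, our upper bounds also hold under SDDP's privacy definition. Our lower bounds concern pure DP.

### 3.2 Causal release and drift

A *causal* mechanism outputs $u_t\in\mathbb R^d$ after seeing only $p_1,\dots,p_t$. The published path and its drift are
$$x_t=u_1+\dots+u_t,\qquad \Delta=\max_{t\le T}|x_t-p_t|.$$
The release is *speed-limited* if $|u_t|\le1$ always, and is a *heading release* if $|u_t|=1$ always. The input is fixed in advance and $T$ is known.

### 3.3 Notation

Throughout, $T\ge3$, $0<\varepsilon\le1$, and $L=\lceil\log_2T\rceil+1\le4\log T$. The norm $|\cdot|$ is Euclidean and $\mathbb B$ is its closed unit ball. We write $\operatorname{dir}(y)=y/|y|$, with $\operatorname{dir}(0)$ a fixed unit vector. The law $\mathrm{Lap}_d(\sigma)$ has density proportional to $e^{-|y|/\sigma}$ on $\mathbb R^d$. Implied constants are absolute.

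## 4 METHOD: PRIVATE DEAD RECKONING

The mechanism receives two kinds of public side information at time $t$. The first is a position estimate $\tilde p_t$, with $\tilde p_0=0$. The second is a set $K_t$ of allowed steps, which must be a nonempty intersection of closed balls of radius at most one. The main case is $K_t=\mathbb B$.

The mechanism keeps a public vector $q$ that estimates the offset to the leader, and it moves as far as possible in direction $g=\operatorname{dir}(q)$. The residuals $h_t-u_t$ are sorted by size into secret bags, one for each scale $\rho_j=2^{1-j}$, $0\le j<L$. A bag is emptied when it is full or when $g$ has turned by a fixed fraction of $\rho_j$. Emptying it makes three changes to $q$.

- **Noisy correction.** The sum of the bag is added, with noise of scale $\rho_j$ sideways and only $\rho_j^2$ forward. A full bag of residuals at this scale shortens $q$ by more than the noise lengthens it on average.
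- **Turning credit.** A term $D(a_j-g)$ is added, where $a_j$ is the direction at the previous emptying. This shortens $q$ when a turn forces an early emptying. The credits telescope over time.
- **Steering.** A kick of order $\rho_j^2$, aimed using $\tilde p$, keeps the noise from accumulating.

**Algorithm 1** Private Dead Reckoning

*Parameters:* $\sigma=10/\varepsilon$, $\mu=d\sigma$, $D=2^{15}\mu$, $N=4D\log(T/\beta)$.

*Initialize* $q_0=x_0=0$. For each $j$, set $B_j=\emptyset$ and $a_j=\operatorname{dir}(0)$, and draw $\nu_j\sim\mathrm{Lap}_1(\sigma)$.

*For* $t=1,\dots,T$:

1. Set $g_t=\operatorname{dir}(q_{t-1})$ and $v_t=\operatorname{dir}(q_{t-1}+x_{t-1}-\tilde p_{t-1})$. **Output** $u_t=\arg\max_{u\in K_t}\langle u,g_t\rangle$.
2. For each $j$, draw $\nu_{t,j}\sim\mathrm{Lap}_1(\sigma)$. Call $j$ *stale* if $|g_t-a_j|>\rho_j/32$, and *full* if $|B_j|+\nu_{t,j}\ge N+\nu_j$. Let $F_t$ be the set of levels that are stale or full.
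3. For $j\in F_t$, draw $\xi_{t,j}\sim\mathrm{Lap}_d(\sigma)$ and put
$$M_j=\rho_j(I-a_ja_j^\top)+\tfrac12\rho_j^2a_ja_j^\top,\qquad Y_{t,j}=\sum_{s\in B_j}r_s+M_j\xi_{t,j}.$$
Then update
$$q_t=q_{t-1}+\sum_{j\in F_t}\big[Y_{t,j}+D(a_j-g_t)-4\mu\rho_j^2v_t\big].$$
4. For $j\in F_t$, reset $B_j\leftarrow\emptyset$ and $a_j\leftarrow g_t$, and redraw $\nu_j$.
5. Let $\bar h_t$ be the projection of $h_t$ onto $K_t$. Put $r_t=\bar h_t-u_t$ and $w_t=\sqrt{-2\langle r_t,g_t\rangle}$. Insert $t$ into the bag $B_j$ with $\rho_j/2<w_t\le\rho_j$, if there is one.

When $K_t=\mathbb B$, the output $u_t=g_t$ is a unit vector. Only the size and sum of each bag need to be stored, so a step takes $O(d\log T)$ arithmetic operations in this case.

## 5 PRIVACY AND DRIFT ANALYSIS

### 5.1 Logarithmic drift

**Theorem 1** (From positions to headings)**.** *Fix the side information and $\beta\in(0,1/2]$. Algorithm 1 is causal, outputs $u_t\in K_t$, and is $\varepsilon$-DP under step adjacency. If $h_t\in K_t$ for all $t$, then with probability at least $1-\beta$,*
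$$\Delta\le2\max_t|\tilde p_t-p_t|+O\big(d\log(T/\beta)/\varepsilon\big).$$

*Proof sketch.* Each step enters at most one bag, so its privacy cost is paid once. Up to $O(N)$, the offset $p_t-x_t$ equals $q_t$ minus the accumulated noise and steering. Steering keeps that accumulated term bounded. When $|q_t|$ is large, emptying level $j$ gains order $D\rho_j^2$ in distance and costs only order $\mu\rho_j^2$ on average. The full proof is in Appendix A.1. □

**Corollary 2** (Drift rates)**.** *There are causal $\varepsilon$-DP mechanisms with the following guarantees on every input with all $|h_t|\le1$.*

*(a) Under waypoint adjacency, a heading release with $\mathbb E\Delta=O(d\log T/\varepsilon)$.*

*(b) Under step adjacency, a heading release with $\mathbb E\Delta=O(d\log^2T/\varepsilon)$.*

*(c) Under waypoint adjacency, a speed-limited release with the drift of (a) that also satisfies $\max_t|u_t-h_t|=O(d\delta\log T/\varepsilon)$ with probability at least $1-1/T$.*

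The proof is in Appendix A.2. Part (c) shows that, for small $\delta$, logarithmic drift is compatible with accuracy of every individual step.

### 5.2 Optimality and matching lower bound

**Theorem 3** (Lower bound)**.** *Let $d\ge2$, let $T$ exceed an absolute constant, and let $\varepsilon,\delta\in[T^{-1/10},1]$. For every causal, speed-limited $\varepsilon$-DP mechanism there is a unit-speed input on which*

*(a) $\mathbb E|x_T-p_T|=\Omega(\log T/\varepsilon)$, under waypoint adjacency;*

*(b) $\mathbb E\Delta=\Omega(\log^2T/\varepsilon)$, under step adjacency.*

*Proof sketch.* For (a), the leader makes rare, small, random turns. Privacy hides each turn for order $\log T/\varepsilon$ steps, and the squared heading errors add up as lag behind the leader. Part (b) follows from the known lower bound for counting. The full proof is in Appendix A.3. □

Adding $\mathrm{Lap}_d(\delta/\varepsilon)$ noise to every waypoint is $\varepsilon$-DP under waypoint adjacency, and has expected error $d\delta/\varepsilon$ at time $T$. The bound in (a) is therefore a cost of the speed limit.

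### 5.3 Arbitrary step constraints

Algorithm 1 relies on the curvature of the ball. A different construction needs neither curvature nor convexity.

**Theorem 4** (Any compact set of steps)**.** *For every nonempty compact $\mathcal S\subseteq\mathbb B$ there is a causal mechanism that always outputs $u_t\in\mathcal S$ and is $\varepsilon$-DP under step adjacency. On every input with all $h_t\in\operatorname{conv}\mathcal S$, it satisfies $\mathbb E\Delta=O(d^5\log^5T/\varepsilon)$.*

Moving one waypoint changes at most two steps, so the mechanism is also $2\varepsilon$-DP under waypoint adjacency.

*Proof sketch.* We privately collect the steps into groups, each well spread inside a public ellipsoid. A perturbation shaped like that ellipsoid can be absorbed by reweighting the group. We then construct noise whose increments fit these changing ellipsoids and whose running total stays small. Carathéodory's theorem converts the noisy group sums into admissible steps. The full proof is in Appendix A.4. □

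### 5.4 Comparison with SDDP

**Remark 5** (SDDP drifts linearly)**.** A vMF sample centered at $h$ has mean $A_d(\kappa)h$, where $A_d(\kappa)<1$. On a straight path with step length $s$ and Gaussian step-length noise $\eta$, the mean SDDP step is therefore $A_d(\kappa)\,\mathbb E|s+\eta|\,h$. The ratio $\mathbb E|s+\eta|/s$ is strictly decreasing in $s$, so for fixed noise parameters this mean equals $sh$ for at most one speed. At every other speed, Jensen's inequality gives expected drift linear in $T$. The proof of Theorem 4 in Anonymous (2027) treats the heading errors as having mean zero. Rescaling the headings by $1/A_d(\kappa)$ removes their bias, but makes them longer than unit vectors.

## 6 CONCLUSION

A private stream of unit headings can stay within logarithmic distance of any path of speed at most one, under waypoint adjacency. In fixed dimension $d\ge2$ and the parameter range of Theorem 3, the optimal drift under pure DP is $\Theta(\log T/\varepsilon)$ for waypoint adjacency and $\Theta(\log^2T/\varepsilon)$ for step adjacency. The second rate equals that of unconstrained counting. We leave open the optimal dependence on $d$, and whether every compact set of steps admits the $\log^2T$ rate.

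## A APPENDIX

### A.1 Proof of Theorem 1

Lemma 6 and $\operatorname{diam}K_t\le2$ give $|r_t|\le w_t\le2$. A residual that enters no bag has $|r_t|\le2^{1-L}\le1/T$. After line 4 at time $t$, every level satisfies $|g_t-a_j|\le\rho_j/32$. Hence, at all times,
$$|g_s-a_j|\le\rho_j/32\qquad\text{for all }s\in B_j.\tag{1}$$

**Privacy.** We show that the whole transcript $(F_t,(Y_{t,j})_{j\in F_t})_{t\le T}$ is private. It determines all $q_t,g_t,u_t$, all anchors $a_j$, and all reset times. Once the transcript is fixed, $r_s$ and its bag depend on the input only through $h_s$.

The resets divide each level into epochs. The density of the transcript is a product with one factor per epoch. That factor is the probability of the observed fullness tests at non-stale times, multiplied by the density of the final $Y_{t,j}$ if the epoch ends. All these tests are negative except possibly the last.

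Suppose one residual is inserted into or deleted from an epoch. Each count in that epoch changes by at most one. Increasing $\nu_j$ by one, and the noise of the positive test (if any) by two, preserves all outcomes. So the probability of the tests changes by a factor of at most $e^{3/\sigma}$.

By (1), $|\langle r_s,a_j\rangle|\le w_s^2/2+w_s\rho_j/32\le\frac{17}{32}\rho_j^2$. Thus $|M_j^{-1}r_s|^2\le1+(17/16)^2<4$, and the density of $Y_{t,j}$ changes by a factor of at most $e^{2/\sigma}$. Replacing $h_s$ causes at most one deletion and one insertion. The total privacy loss is at most $10/\sigma=\varepsilon$.

**A good event.** Define
$$V_t=\sum_{j\in F_t}\rho_j^2,\qquad X_t=\sum_{j\in F_t}\rho_j^2|\xi_{t,j}|,\qquad Z_t=\sum_{j\in F_t}M_j\xi_{t,j},$$
and let $e_t=\sum_{s\le t}(Z_s-4\mu V_sv_s)$ be the accumulated noise and steering. We claim that, with probability at least $1-\beta$, every scalar noise has absolute value at most $N/4$, every $|\xi_{t,j}|\le N$, and every time interval $\mathcal I$ satisfies
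$$\sum_{\mathcal I}X_t\le2\mu\sum_{\mathcal I}V_t+N,\qquad \sum_{\mathcal I}\langle\operatorname{dir}(e_{t-1}),Z_t\rangle\le\mu\sum_{\mathcal I}V_t+N.\tag{2}$$

The norm $|\xi|$ is Gamma distributed with shape $d$ and scale $\sigma$, so $\mathbb Ee^{|\xi|/(2\mu)}=(1-\frac1{2d})^{-d}\le2$. Since $\rho_j\le2$, Jensen's inequality gives $\mathbb Ee^{\rho_j^2|\xi|/(8\mu)}\le e^{\rho_j^2/4}$. For a unit vector $y$, the variable $\langle y,M_j\xi\rangle$ is symmetric and bounded in absolute value by $\rho_j|\xi|$. Therefore
$$\mathbb Ee^{\langle y,M_j\xi\rangle/(4\mu)}\le\mathbb E\cosh\frac{\rho_j|\xi|}{4\mu}\le1+\frac{\rho_j^2}4\,\mathbb E\Big[\cosh\frac{|\xi|}{2\mu}-1\Big]\le e^{\rho_j^2/4}.$$
The quantities $F_t,M_j,e_{t-1}$ are determined before the $\xi_{t,j}$ are drawn. Iterated conditioning and Markov's inequality show that each inequality in (2) fails with probability at most $e^{-N/(8\mu)}$. A union bound over intervals and individual noises gives failure probability at most $7T^2e^{-N/(8\mu)}\le\beta$. We work on the good event from now on.

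**Bookkeeping.** A level that is not full has $|B_j|<3N/2$, so every bag always has at most $2N$ elements. A full level has $|B_j|\ge N/2$. Also $\sum_j\rho_j\le4$, $DL\le N$, and $4\mu V_t\le N$.

We have $p_t-x_t=\sum_{s\le t}r_s$. The residuals still in bags contribute at most $8N$ in norm, and those that entered no bag contribute at most $1$. The turning credits telescope at each level, so their total has norm at most $2DL$. Hence
$$|p_t-x_t-q_t+e_t|\le11N.\tag{3}$$
We bound $e_t$ and $q_t$ using the following consequence of the AM–GM inequality:
$$|y+k|\le|y|+\langle\operatorname{dir}(y),k\rangle+\frac{|k|^2}{2|y|}\qquad(y\ne0).\tag{4}$$

**The accumulated noise.** Put $E=\max_t|\tilde p_t-p_t|$ and $R=2E+22N$. By (3), $v_t$ is the direction of a vector within $R/2$ of $e_{t-1}$. So $|e_{t-1}|\ge R$ implies $\langle v_t,\operatorname{dir}(e_{t-1})\rangle\ge1/2$.

Lemma 7 gives $|Z_t|^2\le4NX_t$, and hence $|e_t-e_{t-1}|^2\le8NX_t+8N\mu V_t$. When $|e_{t-1}|\ge R$, inequality (4) yields
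$$|e_t|-|e_{t-1}|\le\langle\operatorname{dir}(e_{t-1}),Z_t\rangle-2\mu V_t+\tfrac14(X_t+\mu V_t).$$
By (2), the right side sums to at most $2N$ over any interval. A single increment has norm at most $5N$, so each excursion above $R$ starts below $R+5N$. It follows that
$$|e_t|\le2E+29N\qquad\text{for all }t.\tag{5}$$

**The estimated offset.** With bags and anchors as in line 3, write
$$S_t=\sum_{j\in F_t}\sum_{s\in B_j}r_s,\qquad H_t=D\sum_{j\in F_t}(a_j-g_t),$$
$$G_t=\sum_{j\in F_t}\Big(\sum_{s\in B_j}w_s^2+D|a_j-g_t|^2\Big).$$
Then $J_t:=q_t-q_{t-1}=S_t+H_t+Z_t-4\mu V_tv_t$, and $|J_t|\le15N$. A stale level contributes at least $D\rho_j^2/1024$ to $G_t$, and a full level contributes at least $N\rho_j^2/8$. Thus
$$G_t\ge32\mu V_t.\tag{6}$$
Lemma 7 gives $|S_t|^2\le32NG_t$. Cauchy–Schwarz gives $|H_t|^2\le NG_t$. By (6), $(4\mu V_t)^2\le NG_t$. Together with $|Z_t|^2\le4NX_t$, these imply
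$$|J_t|^2\le136N(G_t+X_t),\qquad|S_t+Z_t|^2\le136N(G_t+X_t).\tag{7}$$

Set $W=2720N$ and suppose $|q_{t-1}|\ge W$, which forces $t\ge2$. In line 3 at time $t$, every anchor satisfies $|a_j-g_{t-1}|\le\rho_j/32$. By (1), each $s\in B_j$ has $|g_s-g_{t-1}|\le\rho_j/16\le w_s/8$. Consequently
$$\langle r_s,g_{t-1}\rangle\le-\tfrac38w_s^2,\qquad|M_jg_{t-1}|\le\rho_j^2,\qquad\langle a_j-g_t,g_t\rangle=-\tfrac12|a_j-g_t|^2.$$
Adding these contributions,
$$\langle J_t,g_t\rangle\le-\tfrac38G_t+X_t+4\mu V_t+|g_t-g_{t-1}|\,|S_t+Z_t|.$$
Moreover $|g_t-g_{t-1}|\le2|J_{t-1}|/|q_{t-1}|\le2|J_{t-1}|/W$. So (4) gives
$$|q_t|-|q_{t-1}|\le-\tfrac38G_t+X_t+4\mu V_t+\frac{|J_{t-1}|^2+|S_t+Z_t|^2+\frac12|J_t|^2}{W}.$$

Suppose an excursion above $W$ starts at $t_0$ and contains $t_1$. Sum this inequality over $t_0<t\le t_1$. The term $|J_{t_0}|^2/W$ is at most $N$. By (7), the other quadratic terms total at most $\frac18\sum(G_t+X_t)$. Using (6) and (2),
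$$|q_{t_1}|-|q_{t_0}|\le N+\sum\big(-\tfrac14G_t+\tfrac98X_t+4\mu V_t\big)\le3N+\big(-8+\tfrac94+4\big)\mu\sum V_t\le3N.$$
Since $|q_{t_0}|\le W+15N$, we get $|q_t|\le W+18N$ for all $t$. Combining this with (3) and (5) gives $\Delta\le2E+2800N$. □

### A.2 Proof of Corollary 2

We generate side information causally with budget $\varepsilon/2$, and run Algorithm 1 with budget $\varepsilon/4$ and $\beta=1/T$. Under either adjacency at most two steps change, so the composition is $\varepsilon$-DP. Since $\Delta\le2T$ always, events of probability $O(1/T)$ add $O(1)$ to $\mathbb E\Delta$.

A sum $U$ of the norms of at most $n$ independent $\mathrm{Lap}_d(s)$ vectors satisfies $\mathbb Ee^{U/(2s)}\le2^{dn}$. So the maximum of $T$ such sums is $O(s(dn+\log T))$, both in expectation and with probability $1-1/T$.

(a) Take $K_t=\mathbb B$ and $\tilde p_t=p_t+\mathrm{Lap}_d(2\delta/\varepsilon)$, with independent noises. Only one $p_t$ changes between adjacent inputs, so this is $\varepsilon/2$-DP. Its error is $O(d\delta\log T/\varepsilon)$.

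(b) Take $K_t=\mathbb B$. Project the steps onto $\mathbb B$, and add $\mathrm{Lap}_d(4L/\varepsilon)$ noise to their sum over each dyadic interval. Each step lies in at most $L$ intervals, so this is $\varepsilon/2$-DP. Each prefix is a union of at most $L$ intervals, so the resulting $\tilde p_t$ has error $O(d\log^2T/\varepsilon)$.

(c) Use $\tilde p_t$ from (a). Choose $r=O(d\delta\log T/\varepsilon)$ such that $\max_t|\tilde p_t-p_t|\le r/2$ with probability $1-1/T$. If $r>1$, part (a) already suffices. Otherwise let $K_t$ be the intersection of $\mathbb B$ with the ball of radius $r$ about $\tilde p_t-\tilde p_{t-1}$, or $\mathbb B$ if that intersection is empty. On the stated event, $h_t$ and $u_t$ both lie in the intersection. So Theorem 1 applies and $|u_t-h_t|\le2r$. □

### A.3 Proof of Theorem 3

**The random input for (a).** Put $\lambda=T^{-1/2}$, and choose $\varphi$ with $1-\cos\varphi=T^{-1/2}$. A turn by $\varphi$ moves a unit vector by $\chi$, where $\chi^2=2T^{-1/2}$. Fix a plane and a unit vector $h_0$ in it. Independently at each time, keep the heading with probability $1-\lambda$, and turn it within the plane by $+\varphi$ or $-\varphi$ with probability $\lambda/2$ each.

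**Heading errors become lag.** By causality, the turn at time $t$ is independent of all earlier inputs and outputs. Given those, $h_t$ has mean $(1-1/T)h_{t-1}$. So $\Phi_t=\mathbb E\langle p_t-x_t,h_t\rangle$ satisfies $\Phi_0=0$ and
$$\Phi_t=(1-\tfrac1T)\Phi_{t-1}+\mathbb E[1-\langle u_t,h_t\rangle]\ge(1-\tfrac1T)\Phi_{t-1}+\tfrac12\mathbb E|u_t-h_t|^2.\tag{8}$$
The inequality uses $|u_t|\le1$.

**Recent turns are hidden.** Let $\tau=\lfloor\log T/(4\varepsilon)\rfloor$. For large $T$, the assumptions give $1\le\tau\le T/2$, $\tau\chi\le\delta$, and $\tau\lambda\le T^{-1/4}\le1/2$.

Fix $t\ge\tau$ and condition on the input through time $t-\tau$. The next $\tau$ steps contain no turn with probability at least $1/2$, and exactly one turn with probability at least $\tau\lambda/2$. Let $\pi$ be the probability of the event $\mathcal E=\{|u_t-h_{t-\tau}|\ge\chi/2\}$ on the straight continuation.

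A one-turn continuation differs from the straight one in at most $\tau$ of the first $t$ waypoints, each by at most $\tau\chi\le\delta$. Later waypoints do not affect $u_t$. By group privacy, $\mathcal E$ has probability at most $e^{\varepsilon\tau}\pi\le T^{1/4}\pi$ on each such continuation.

If $\pi\ge T^{-1/4}/2$, the straight continuation contributes at least $T^{-1/4}\chi^2/16$ to $\mathbb E|u_t-h_t|^2$. Otherwise, on each one-turn continuation $\mathcal E$ fails with probability at least $1/2$, and then $|u_t-h_t|\ge\chi/2$. In both cases
$$\mathbb E|u_t-h_t|^2\ge\tau\lambda\chi^2/16=\tau/(8T).$$
Iterating (8) and using $(1-1/T)^T\ge1/4$ gives $\mathbb E|p_T-x_T|\ge\Phi_T\ge\tau/128$. Some fixed input attains at least this average.

**Part (b).** Harrison & Leeman (2026, Theorem 1) prove the following for $\varepsilon\le1$ and $\varepsilon T$ above an absolute constant. Every $\varepsilon$-DP mechanism for the prefix sums of $T$ bits has expected maximum error $\Omega(\log^2(\varepsilon T)/\varepsilon)$ on some input. Encode bits $b_t$ as $h_t=(2b_t-1)h_0$. Then $(t+\langle x_t,h_0\rangle)/2$ estimates their prefix sums with error at most $\Delta/2$, which proves (b). □

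### A.4 Proof of Theorem 4

Put $m=d+1$, $\ell=\log T$, $k=\lceil C_1m\ell\rceil$, and $\Lambda=C_2m^3\ell^3/\varepsilon$. The absolute constants $C_1$ and then $C_2$ are chosen large enough. If $\Lambda>T$, a constant output proves the theorem, so assume $m\le\Lambda\le T$.

Project each $h_t$ onto $\operatorname{conv}\mathcal S$, obtaining $\bar h_t$, and lift it to $z_t=(\bar h_t,1)/\sqrt2$. Then $|z_t|\le1$, and $z_t$ lies in the closed convex cone $\mathcal C\subset\mathbb R^m$ generated by $\mathcal S\times\{1\}$.

**Step 1: grouping.** Let $\mathcal I_t=(t-2^a,t]$, where $2^a$ is the largest power of two dividing $t$. Each time lies in at most $L$ of these intervals. Each prefix $[1,t]$ is a disjoint union of at most $L$ of them.

At time $t$, let $\mathcal Z$ be the multiset of those $z_s$, $s\in\mathcal I_t$, that are not yet in a group. Start with $H=I$ and with $P$ the unit ball of $\mathbb R^m$. Repeat the following at most $k$ times.

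1. Put $\Sigma=I/(\Lambda T^2)+\sum_{z\in\mathcal Z\cap P}zz^\top$. Publish $H^{1/2}\Sigma H^{1/2}$ plus a symmetric matrix with independent $\mathrm{Lap}_1(4Lkm/\varepsilon)$ entries on and above the diagonal.
2. Stop if the published matrix has least eigenvalue at least $2\Lambda$.
3. Otherwise take a unit eigenvector $y$ for that eigenvalue, put $w=H^{1/2}y$, and make a *cut*:
$$P\leftarrow P\cap\{z:\langle z,w\rangle^2\le\tfrac1{2m}\},\qquad H\leftarrow\frac{H+ww^\top}{1+1/(2m)}.$$

Group $t$ is the final $\mathcal Z\cap P$. Let $S_t$ be its sum, and put $A_t=(H+I)^{-1}$, so that $0\prec A_t\preceq I$. Cuts preserve the property that $z^\top Hz\le1$ on $P$. Hence, for every outcome of the noise,
$$|A_t^{-1/2}z|\le\sqrt2\qquad\text{for all }z\in P.\tag{9}$$

*Privacy.* Fix all published matrices. The fate of each $z_s$ then depends only on $s$ and $z_s$. Inserting or deleting it changes the entries of $H^{1/2}\Sigma H^{1/2}$ by at most $m$ in $\ell_1$ norm, in at most $Lk$ rounds. So Step 1 is $\varepsilon/2$-DP under replacement. By (9), given the published matrices, a replacement makes at most two changes to the group sums. Each has the form $S_t\leftarrow S_t+A_t^{1/2}v$ with $|v|\le\sqrt2$.

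*Few steps remain ungrouped.* With probability $1-1/T$, every noise matrix has operator norm $O(m\cdot\ell\cdot Lkm/\varepsilon)\le\Lambda$. Assume this. At a cut, $w^\top\Sigma w\le3\Lambda$. So the cut removes at most $6m\Lambda$ vectors, and $|w|^2\le3\Lambda^2T^2\le3T^4$. It also multiplies $\det H$ by $2(1+\frac1{2m})^{-m}>1.2$.

After $k$ cuts we would have $1.2^k\le\det H\le(1+3kT^4)^m$, which is false for large $C_1$. So the loop stops in line 2, with $\Sigma\succeq\Lambda H^{-1}\succeq\Lambda A_t$. Decomposing a prefix into intervals, at most $6Lkm\Lambda=O(m^5\ell^5/\varepsilon)$ steps are ungrouped at any time.

*Groups absorb noise.* For $w\in\mathbb R^m$, write $\alpha=|A_t^{1/2}w|$. We claim that, summing over group $t$,
$$\sum_z|\langle z,w\rangle|+|w|/T\ge\Lambda\alpha/3.$$
This is immediate if $|w|/T\ge\Lambda\alpha/3$. Otherwise $\Sigma\succeq\Lambda A_t$ gives $\sum_z\langle z,w\rangle^2\ge\frac89\Lambda\alpha^2$, while (9) gives $|\langle z,w\rangle|\le\sqrt2\alpha$, and the claim follows.

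Comparing support functions, every $n$ with $|A_t^{-1/2}n|\le\Lambda/3$ is within $1/T$ of a sum $\sum_zc_zz$ with all $|c_z|\le1$. Since $\sum_z(1+c_z)z\in\mathcal C$,
$$|A_t^{-1/2}n|\le\Lambda/3\quad\Longrightarrow\quad\operatorname{dist}(S_t+n,\mathcal C)\le1/T.\tag{10}$$

**Step 2: noise with prescribed increments.** Step 1 does not use the randomness of this step, so we treat the $A_t$ as fixed. Put $\sigma_0=C_3\sqrt{m\ell}/\varepsilon$, with $C_3$ a large absolute constant independent of $C_2$. Put $\sigma_1^2=(L+3)\sigma_0^2$, and $\eta_i=2^{-i}$ for $0\le i\le L$. Let all $U_0^i$ and $\omega_t^i$ be independent $\mathcal N(0,\sigma_1^2I)$, and define
$$U_t^i=(I-\eta_iA_t)U_{t-1}^i+(2\eta_iA_t-\eta_i^2A_t^2)^{1/2}\omega_t^i,\qquad n_t=\sum_iU_t^i.$$
By induction, every $U_t^i$ has law $\mathcal N(0,\sigma_1^2I)$. Let the vectors $\zeta_t$ have independent coordinates, each equal to $0$ with probability $1-\gamma$ and drawn from $\mathrm{Lap}_1(\sigma_0)$ otherwise, where $\gamma=T^{-4}$. For $0\le t\le T$, publish
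$$y_t=\sum_{s\le t}(S_s+A_s^{1/2}\zeta_s)+n_t.$$

*Accuracy.* With probability $1-O(1/T)$, all $\zeta_t$ vanish and all $|U_t^i|,|\omega_t^i|$ are $O(\sigma_1\sqrt{m\ell})=O(m\ell^{3/2}/\varepsilon)$. Then $|n_t|=O(m\ell^{5/2}/\varepsilon)$, and
$$|A_t^{-1/2}(n_t-n_{t-1})|\le\sum_i\big(\eta_i|U_{t-1}^i|+\sqrt{2\eta_i}\,|\omega_t^i|\big)\le\Lambda/3.\tag{11}$$

*Sensitivity.* Fix a time $s$ and a unit vector $v$, and put $b=A_s^{1/2}v$. We construct a vector $\Gamma$ with $|\Gamma|^2\le L+3$ such that adding $\Gamma$ to $\omega=(\omega_t^i)$ has the same effect on the output as adding $b$ to $S_s$.

Set $f_t^i=0$ for $t<s$. For $0\le i<L$, set $f_s^i=b$ and $f_t^i=(I-\eta_iA_t)f_{t-1}^i$ for $t>s$. Set $f_t^L=b$ for $t\ge s$, and $f^{-1}\equiv0$. Shifting each $U_t^i$ by $f_t^i-f_t^{i-1}$ shifts $n_t$ by $b$ from time $s$ onward, as required.

The corresponding nonzero shifts of $U_t^i-(I-\eta_iA_t)U_{t-1}^i$ are:

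- $b$, for $t=s$ and $i=0$;
- $\eta_iA_tf_{t-1}^{i-1}$, for $t>s$ and $0<i<L$;
- $\eta_LA_t(f_{t-1}^{L-1}+b)$, for $t>s$ and $i=L$.

Since $2\eta_iA_t-\eta_i^2A_t^2\succeq\eta_iA_t$, the first shift contributes at most $1$ to $|\Gamma|^2$, and a shift $\eta_iA_tf$ contributes at most $\eta_if^\top A_tf$. The same matrix inequality gives, for $1\le i\le L$ and $t>s$,
$$2\eta_i(f_{t-1}^{i-1})^\top A_tf_{t-1}^{i-1}\le|f_{t-1}^{i-1}|^2-|f_t^{i-1}|^2.$$
This telescopes, and $|b|\le1$. So each level $0<i<L$ contributes at most $1/2$, and level $L$ contributes at most $1+2T\eta_L\le2$. Hence $|\Gamma|^2\le L+3$.

*Pure privacy.* Take $v$ to be a coordinate vector, and suppose $\theta b$ is added to $S_s$. Let $\zeta$ be the corresponding coordinate of $\zeta_s$. By linearity, the output depends on $(\theta,\zeta,\omega)$ only through $\omega+(\theta+\zeta)\Gamma$. Since $\sigma_0^2\Gamma\Gamma^\top\preceq\sigma_1^2I$, we may write $\omega=g\Gamma+\omega'$, with $g\sim\mathcal N(0,\sigma_0^2)$ and $\omega'$ an independent Gaussian.

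The output is thus a post-processing of $\theta+\zeta+g$. By Lemma 8, the privacy loss is $O(|\theta|\sqrt\ell/\sigma_0)$. Changing one coordinate at a time, any shift $A_s^{1/2}v$ with $|v|\le\sqrt2$ costs $O(\sqrt{m\ell}/\sigma_0)\le\varepsilon/4$. There are at most two such shifts, so Steps 1 and 2 together are $\varepsilon$-DP.

**Step 3: admissible outputs.** This step is post-processing. Let $c_t$ be $\sqrt2$ times the projection of $y_t-y_{t-1}$ onto $\mathcal C$. On the good events of Steps 1 and 2, (10) and (11) show that each projection moves its argument by at most $1/T$. Hence, for a known integer $Q=O(m^5\ell^5/\varepsilon)$,
$$\Big|\sum_{s\le t}c_s-(p_t,t)\Big|\le Q\qquad\text{for all }t.\tag{12}$$

Keep a reservoir vector in $\mathcal C$, initially zero, and add $c_t$ to it at time $t$. Put $t_0=Q+m$. If $t\le t_0$, or the reservoir's last coordinate is below $m$, output a fixed point of $\mathcal S$. Otherwise use Carathéodory's theorem to write the reservoir as a nonnegative combination of at most $m$ vectors $(u,1)$ with $u\in\mathcal S$. One of them has weight at least one. Output that $u$ and subtract $(u,1)$, which leaves the reservoir in $\mathcal C$.

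Under (12), at any time $t>t_0$ the last coordinate before output is at least $(t-Q)-(t-1-t_0)>m$. So a subtraction occurs at every such time, and afterwards the last coordinate is at most $Q+t_0$. For a vector of $\mathcal C$, the norm of the first $d$ coordinates is at most the last coordinate. Adding the contributions of the first $t_0$ outputs, of (12), and of the reservoir gives $|x_t-p_t|\le2Q+2t_0$. This also holds for $t\le t_0$, where $|x_t-p_t|\le2t$.

The good events fail with probability $O(1/T)$, and $\Delta\le2T$ always. Hence $\mathbb E\Delta=O(d^5\log^5T/\varepsilon)$. □

## B SUPPORTING RESULTS

**Lemma 6** (Sideways motion costs forward progress)**.** *Let $K$ be an intersection of closed balls of radius at most one, and let $u$ maximize $\langle\cdot,g\rangle$ on $K$, where $|g|=1$. Then $|h-u|^2\le2\langle u-h,g\rangle$ for all $h\in K$.*

*Proof.* This is a standard property of strongly convex sets. For $0<\lambda<1$, put $y=(1-\lambda)u+\lambda h$ and $\alpha=\lambda(1-\lambda)|h-u|^2$. If a ball with center $c$ and radius $R\le1$ contains $u$ and $h$, then $|y-c|\le\sqrt{R^2-\alpha}\le R-\alpha/2$. So $y+\alpha g/2\in K$, and maximality gives $\alpha/2\le\lambda\langle u-h,g\rangle$. Divide by $\lambda$ and let $\lambda\to0$. □

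**Lemma 7** (Summing over scales)**.** *If $0\le n_j\le n$ for all $j$, then $(\sum_jn_j\rho_j)^2\le4n\sum_jn_j\rho_j^2$.*

*Proof.* The left side is at most $2\sum_jn_j\rho_j\sum_{i\ge j}n_i\rho_i$, and the inner sum is at most $2n\rho_j$. □

**Lemma 8** (A Gaussian with a rare Laplace tail)**.** *Let $g\sim\mathcal N(0,\sigma_0^2)$. Independently, let $\zeta$ be drawn from $\mathrm{Lap}_1(\sigma_0)$ with probability $\gamma\in(0,1/2]$, and be zero otherwise. The log-density of $g+\zeta$ is $O(\sqrt{\log(1/\gamma)}/\sigma_0)$-Lipschitz.*

*Proof.* By scaling, take $\sigma_0=1$. The density is $f=(1-\gamma)\phi+\gamma\psi$, where $\phi$ is the standard normal density and $\psi(x)=\frac12\mathbb Ee^{-|x-g|}$. We have $|\psi'|\le\psi$, and Jensen's inequality gives $\psi(x)\ge e^{-|x|}/6$.

Choose $R=O(\sqrt{\log(1/\gamma)})$ with $R\ge2$ such that $|x|\phi(x)\le\gamma e^{-|x|}/6$ whenever $|x|\ge R$. For $|x|\le R$, we have $|f'|\le(1-\gamma)R\phi+\gamma\psi\le Rf$. For $|x|\ge R$, we have $|f'|\le2\gamma\psi\le Rf$. □
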